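# On the Optimal Convergence Radius and the Exact Worst-Case Error of the Regula-falsi-type Method for Generalized Equations in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the generalized equation $0\in f(x)+g(x)+F(x)$ in Banach spaces, where $F$ has closed graph. Suppose that, near a solution, the inverse of its partial linearization is pseudo-Lipschitz with constant $M$, $\nabla f$ is Lipschitz with constant $L$, and the second order divided differences of $g$ are bounded by $\kappa$, with $M,L,\kappa>0$. We prove that the Regula-falsi-type method admits a convergent sequence from every starting point at distance less than $R=2/(M(3L+8\kappa))$ from the solution, provided that the neighborhoods in the hypotheses are large enough. We bound its errors by a scalar recursion. For this result the condition on $g$ can be weakened so that $g$ need not be differentiable at the solution. We then construct a problem on which the error bound is attained at every step and convergence fails at distance $R$. With a fixed node the worst-case convergence is only linear. When the node is chosen among the earlier iterates, the optimal radius is still $R$, and the worst-case convergence is superlinear exactly when the index of the node tends to infinity.

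**Keywords:** Generalized equations, Pseudo-Lipschitz continuity, Divided difference, Regula falsi, Optimal convergence radius, Worst-case error.

## 1 Introduction

Throughout, $X$ and $Y$ are real Banach spaces. This paper concerns the approximation of a solution $\bar x$ of

$$0\in f(x)+g(x)+F(x). \tag{1}$$

Here $f:X\to Y$ is Fréchet differentiable near $\bar x$, $g:X\to Y$ admits divided differences $[x,y;g]$, and $F:X\rightrightarrows Y$ has closed graph.

For $F=\{0\}$, Cătinaș [5] combined a Newton step for $f$ with a secant step for $g$. Geoffroy and Piétrus [8] carried this method over to (1) in the form

$$0\in f(x_k)+g(x_k)+(\nabla f(x_k)+[x_{k-1},x_k;g])(x_{k+1}-x_k)+F(x_{k+1}) \tag{2}$$

and obtained a superlinearly convergent sequence. A recent Broyden variant of (2) is studied in [15]. Convergence balls of secant-type methods were estimated by Ren and Wu [14] and by Argyros and Ren [3] for equations, by Hernández-Verón and Rubio [10] for nondifferentiable operators, and by Argyros and Hilout [2] for generalized equations. These works give sufficient radii. Sharp semilocal estimates for equations can be found in Potra and Pták [13].

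For $g=0$, the scheme (2) is Newton's method, whose optimal radius is known. It equals $2/(3ML)$ for equations (see Traub and Woźniakowski [16]), and Ferreira and Silva [7] treated strongly regular generalized equations under a majorant condition. The extremal example there is a scalar cycle of length two. To our knowledge, neither the optimal radius nor the exact local worst-case error has been determined for (1) when divided differences are present.

For $a,x\in X$ put

$$D_a(x):=\{d\in X:\ 0\in f(x)+g(x)+(\nabla f(x)+[a,x;g])d+F(x+d)\}.$$

We call $a$ the *node*. Alam, Rashid and Alom [1] studied the method whose node is always $x_0$.

---

**Algorithm 1 (The Regula-falsi-type Method)**

- Step 1. Take a starting point $x_0$ and let $k=0$.
- Step 2. Terminate if $0\in D_{x_0}(x_k)$, in which case $x_k$ solves (1).
- Step 3. Otherwise take some $d_k\in D_{x_0}(x_k)$ and let $x_{k+1}=x_k+d_k$.
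- Step 4. Increase $k$ by one and return to Step 2.

---

Let $M,L,\kappa>0$ be as in the abstract. Assuming $7ML+4M\kappa<1$, the main result [1, Theorem 3.2] provides a sequence satisfying

$$\|x_{k+1}-\bar x\|\le\gamma\|x_k-\bar x\|\max\{\|x_k-\bar x\|,\|x_0-\bar x\|\},\qquad \gamma=\tfrac74M(L+4\kappa), \tag{3}$$

from starting points in a ball of radius at most $1/(7M(L+4\kappa))$. This convergence is called superlinear in [1]. However, (3) gives only a linear rate, as the classical scalar theory [12] would suggest.

Our aim is to replace (3) by the best possible statement. Define

$$R=\frac{2}{M(3L+8\kappa)},\qquad t_{k+1}=M\Big[\frac L2t_k^2+Lt_kt_{k+1}+\kappa(t_0+t_{k+1})(t_k+t_{k+1})\Big], \tag{4}$$

where $t_0=\|x_0-\bar x\|$ and $t_{k+1}$ is the smaller root. We prove the following.

1. If $t_0<R$ and the neighborhoods in the hypotheses are large enough, Algorithm 1 admits a sequence with $\|x_k-\bar x\|\le t_k\to0$. Only a condition on the divided differences with the single node $x_0$ is needed, and general moduli of continuity are allowed (Theorem 3.1).
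2. If the condition on $g$ holds at every node, the same radius is valid for every rule that chooses the node among the earlier iterates, including (2) (Theorem 3.2).
3. Over the class of all Banach spaces, neither the radius nor any of the error bounds can be improved in terms of $M,L,\kappa$. A single problem is extremal for all steps and all rules. For Algorithm 1 it can be taken with $\dim X=4$ (Theorem 3.3).
4. In infinite dimensions, no deterministic method that uses $g$ only through $g(x_k)$ and $[x_0,x_k;g]$ converges superlinearly on all problems satisfying the hypotheses of [1] (Theorem 3.4).

The upper bounds use Kantorovich's majorant technique. The main new ingredient is the extremal problem, in which successive iterates lie on different axes of $\ell_1$.

Section 2 collects definitions and two lemmas. Section 3 contains the convergence theorems and the proofs of their optimality. Section 4 summarizes the results.

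## 2 Notations and Preliminary Results

We write $\mathbb B(r,x)$ for the closed ball with center $x$ and radius $r$, and $\mathcal L(X,Y)$ for the space of bounded linear operators. The graph of a set-valued mapping $\Gamma$ is $\operatorname{gph}\Gamma$, and $u_+=\max\{u,0\}$.

**Definition 2.1.** A *first order divided difference* of $g$ at $x,y$ is an operator $[x,y;g]\in\mathcal L(X,Y)$ such that $[x,y;g](y-x)=g(y)-g(x)$. It is required that $[x,x;g]=g'(x)$ whenever the Fréchet derivative exists.

**Definition 2.2.** The mapping $g$ has *second order divided differences bounded by $\kappa$* on a set $U$ if, for all distinct $x,y,z\in U$, there is $[x,y,z;g]\in\mathcal L(X,\mathcal L(X,Y))$ of norm at most $\kappa$ with
$$[x,y,z;g](z-x)=[y,z;g]-[x,y;g].$$

**Definition 2.3** (see [4]). Let $\Gamma:Y\rightrightarrows X$ and $\bar x\in\Gamma(0)$. We call $\Gamma$ *pseudo-Lipschitz around $(0,\bar x)$* with constants $M,r_{\bar x},r_0>0$ if

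$$\Gamma(y_1)\cap\mathbb B(r_{\bar x},\bar x)\subset\Gamma(y_2)+\mathbb B(M\|y_1-y_2\|,0)\quad\text{for all }y_1,y_2\in\mathbb B(r_0,0). \tag{5}$$

The formulation by means of the excess, used in [1], follows from (5). Conversely, it implies (5) with any constant larger than $M$. The convergence radius is therefore the same for both formulations.

**Lemma 2.1.** *Let $U$ be a closed ball and $a\in U$.*

*(i) If*

$$\|[a,x;g]-[a,x';g]\|\le\kappa\|x-x'\|\quad\text{for all }x,x'\in U, \tag{6}$$

*then, for all $x,z,z'\in U$,*

$$\|g(z)-g(z')-[a,x;g](z-z')\|\le\kappa(\|z-a\|+\|z'-x\|)\|z-z'\|. \tag{7}$$

*(ii) If $g$ has second order divided differences bounded by $\kappa$ on $U$, then (6) holds at every interior point $a$. Moreover, $g$ is differentiable at $a$, and $[a,x;g]=[x,a;g]$ for $x\in U$.*

*Proof.* Write $A(x)=[a,x;g]$, so that $g(x)=g(a)+A(x)(x-a)$. The vector on the left of (7) equals
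$$(A(z)-A(z'))(z-a)+(A(z')-A(x))(z-z'),$$
which gives (i).

For (ii), take distinct $x,x'\in U\setminus\{a\}$ and a point $u\ne a$ of the open segment between them. Then
$$\|A(x)-A(x')\|\le\|A(x)-[u,a;g]\|+\|A(x')-[u,a;g]\|\le\kappa(\|x-u\|+\|x'-u\|)=\kappa\|x-x'\|.$$
Hence $A(x)$ has a limit as $x\to a$. This limit is the Fréchet derivative of $g$ at $a$, so it equals $A(a)$, and (6) follows. Letting $z\to x$ in $\|A(z)-[x,a;g]\|\le\kappa\|z-x\|$ gives the symmetry. $\square$

The next lemma is a majorant form of the fixed point lemma of Dontchev and Hager [6]. Its proof is the usual successive approximation argument.

**Lemma 2.2.** *Let $\Gamma$ be as in Definition 2.3. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with least fixed point $T\le\min\{r_{\bar x},Mr_0\}$. Suppose that $\operatorname{gph}\Gamma\cap(Y\times\mathbb B(T,\bar x))$ is closed. Let $Z:\mathbb B(T,\bar x)\to Y$ be continuous, with $M\|Z(\bar x)\|\le\psi(0)$ and*

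$$M\|Z(z)-Z(z')\|\le\psi(t)-\psi(t')\quad\text{whenever }\|z'-\bar x\|\le t',\ \ \|z-z'\|\le t-t',\ \ t\le T. \tag{8}$$

*Then some $\hat x\in\mathbb B(T,\bar x)$ satisfies $\hat x\in\Gamma(Z(\hat x))$.*

*Proof.* The numbers $\tau_0=0$, $\tau_{i+1}=\psi(\tau_i)$ increase to $T$. Put $z_0=\bar x$ and $y_0=0$. We construct points $z_i$ such that, with $y_{i+1}=Z(z_i)$,
$$z_i\in\Gamma(y_i),\qquad\|z_i-\bar x\|\le\tau_i,\qquad M\|y_{i+1}-y_i\|\le\tau_{i+1}-\tau_i.$$
These relations hold for $i=0$. Suppose they hold for all $i\le n$. Summing the third one shows that $y_n,y_{n+1}\in\mathbb B(r_0,0)$. By (5) there is $z_{n+1}\in\Gamma(y_{n+1})$ with $\|z_{n+1}-z_n\|\le\tau_{n+1}-\tau_n$. The triangle inequality and (8) give the remaining two relations for $i=n+1$.

Thus $\{z_i\}$ is a Cauchy sequence. Its limit has the required property because $Z$ is continuous and the graph is closed. $\square$

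## 3 Convergence Analysis

Let $\bar x$ solve (1), let $U=\mathbb B(\bar r,\bar x)$, and put, as in [1],
$$Q_{\bar x}(\cdot):=f(\bar x)+\nabla f(\bar x)(\cdot-\bar x)+g(\cdot)+F(\cdot).$$
Let $\omega:[0,\infty)\to[0,\infty)$ and $w:[0,\infty)^2\to[0,\infty)$ be continuous and nondecreasing in each variable. We use the following hypotheses.

**(H1)** $F$ has closed graph, and $Q_{\bar x}^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$ with constants $M,r_{\bar x},r_0$.

**(H2)** $f$ is differentiable on $U$, and $\|\nabla f(x)-\nabla f(x')\|\le\omega(\|x-x'\|)$ for $x,x'\in U$.

**(H3)** (at a node $a\in U$) For all $x,z,z'\in U$,
$$\|g(z)-g(z')-[a,x;g](z-z')\|\le w(\|z-a\|,\|z'-x\|)\,\|z-z'\|.$$

By Lemma 2.1, the assumption of [1] on $g$ implies (H3) at every interior node, with $w(u,v)=\kappa(u+v)$. Hypothesis (H3) also follows from the condition $\|[z,z';g]-[a,x;g]\|\le w(\|z-a\|,\|z'-x\|)$ of Hernández and Rubio [9], on which it is modeled.

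For given $a,x\in U$ define, following [1, 8],

$$Z(z):=f(\bar x)+\nabla f(\bar x)(z-\bar x)+g(z)-f(x)-g(x)-(\nabla f(x)+[a,x;g])(z-x). \tag{9}$$

Then $z-x\in D_a(x)$ if and only if $z\in Q_{\bar x}^{-1}(Z(z))$.

Put $\Omega(s)=\int_0^s\omega(u)\,du$ and

$$\psi_{r,s}(t):=M\Big[\Omega(s)+\omega(s)t+w(r,0)s+\int_0^tw(r+u,s+u)\,du\Big], \tag{10}$$

$$\theta(r,s):=M\Big[\omega(s)+w(r,0)+\int_0^1\big(\omega(\tau s)+w(r+\tau s,s+\tau s)\big)\,d\tau\Big]. \tag{11}$$

Both functions are continuous and nondecreasing in every variable, and $\psi_{r,s}(s)=\theta(r,s)s$. If $\theta(\delta,\delta)<1$ and $r,s\in[0,\delta]$, then $\psi_{r,s}$ maps $[0,s]$ into $[0,\theta(r,s)s]$. It therefore has a least fixed point $T(r,s)$, and

$$T(r,s)\le\theta(r,s)\,s. \tag{12}$$

Since $T(r,s)$ is the limit of the iterates of $\psi_{r,s}$ started at $0$, it is nondecreasing in $r$ and $s$.

We call $\delta\in(0,\bar r)$ *admissible* if
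$$\theta(\delta,\delta)<1\qquad\text{and}\qquad T(\delta,\delta)\le\min\{r_{\bar x},Mr_0\}.$$
If $\theta(0,0)<1$, every sufficiently small $\delta>0$ is admissible.

For $w(u,v)=\kappa(u+v)$ the formulas become

$$\psi_{r,s}(t)=M\big[\Omega(s)+\omega(s)t+\kappa(r+t)(s+t)\big],\qquad\theta(\delta,\delta)=M\Big[\frac{\Omega(\delta)}\delta+\omega(\delta)+4\kappa\delta\Big]. \tag{13}$$

If also $\omega(u)=Lu$, we speak of the *Lipschitz case*. In that case $\theta(\delta,\delta)=\delta/R$, with $R$ as in (4).

### 3.1 Linear Convergence

We first estimate a single step.

**Lemma 3.1.** *Assume (H1), (H2), and (H3) at $a$. Let $\delta$ be admissible, $\|a-\bar x\|\le r\le\delta$ and $\|x-\bar x\|\le s\le\delta$. Then there is $\hat x$ such that*

$$\hat x-x\in D_a(x)\qquad\text{and}\qquad\|\hat x-\bar x\|\le T(r,s). \tag{14}$$

*Proof.* We apply Lemma 2.2 to $\Gamma=Q_{\bar x}^{-1}$, the mapping (9), and $\psi=\psi_{r,s}$. Admissibility gives $T(r,s)\le\min\{r_{\bar x},Mr_0,\bar r\}$. By (H3), $g$ is Lipschitz on $U$. Hence $Z$ is continuous on $U$ and $\operatorname{gph}\Gamma\cap(Y\times U)$ is closed.

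We have
$$Z(\bar x)=\int_0^1\big(\nabla f(x+\tau(\bar x-x))-\nabla f(x)\big)(\bar x-x)\,d\tau+\big(g(\bar x)-g(x)-[a,x;g](\bar x-x)\big).$$
By (H2), and by (H3) with $z=\bar x$ and $z'=x$, it follows that $M\|Z(\bar x)\|\le M[\Omega(s)+w(r,0)s]=\psi(0)$.

Next,
$$Z(z)-Z(z')=(\nabla f(\bar x)-\nabla f(x))(z-z')+\big(g(z)-g(z')-[a,x;g](z-z')\big).$$
So for $u\le\bar r$, the mapping $MZ$ is Lipschitz on $\mathbb B(u,\bar x)$ with constant $M[\omega(s)+w(r+u,s+u)]=\psi'(u)$.

Let $z,z',t,t'$ be as in (8), and cut the segment from $z'$ to $z$ into $n$ equal pieces. The $i$-th piece has length at most $h=(t-t')/n$ and lies in $\mathbb B(t'+ih,\bar x)$. Therefore
$$M\|Z(z)-Z(z')\|\le\sum_{i=1}^n\psi'(t'+ih)\,h.$$
Letting $n\to\infty$ gives (8), and Lemma 2.2 yields (14). $\square$

If an algorithm terminates, it does so at a solution of (1). The estimates below then refer to the iterates produced before termination.

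**Theorem 3.1.** *Assume (H1) and (H2). Let $\delta$ be admissible, let $x_0\in\mathbb B(\delta,\bar x)$, and assume (H3) at the node $x_0$. Put $t_0=\|x_0-\bar x\|$ and $t_{k+1}=T(t_0,t_k)$. Then Algorithm 1 admits a sequence such that*

$$\|x_k-\bar x\|\le t_k\qquad\text{and}\qquad\|x_{k+1}-\bar x\|\le\theta(t_0,t_0)\|x_k-\bar x\|\qquad(k\ge0). \tag{15}$$

*Unless it terminates, this sequence converges linearly to $\bar x$. If $\omega(0)=0$, $w(u,v)=\kappa(u+v)$ and $\kappa t_0>0$, then*

$$\lim_{k\to\infty}\frac{t_{k+1}}{t_k}=\frac{M\kappa t_0}{1-M\kappa t_0}<\frac13. \tag{16}$$

*In the Lipschitz case, $\{t_k\}$ is given by (4) and $\theta(t_0,t_0)=t_0/R$.*

*Proof.* By (12) and induction, $t_{k+1}\le\theta(t_0,t_0)t_k$. Suppose that $x_k$ has been constructed with $s:=\|x_k-\bar x\|\le t_k$. Lemma 3.1 with $a=x_0$ and $x=x_k$ provides a next iterate with $\|x_{k+1}-\bar x\|\le T(t_0,s)$. This number is at most $t_{k+1}$ by monotonicity, and at most $\theta(t_0,t_0)s$ by (12). This proves (15).

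Under the assumptions of (16), formula (13) gives $t_{k+1}\ge M\kappa t_0t_k>0$. The ratios $q_k=t_{k+1}/t_k$ lie in $(0,1)$ and satisfy
$$q_k=M\Big[\frac{\Omega(t_k)}{t_k}+\omega(t_k)q_k+\kappa(t_0+t_{k+1})(1+q_k)\Big]=M\kappa t_0(1+q_k)+o(1).$$
Since $4M\kappa t_0<1$, (16) follows. $\square$

**Remark 3.1.** Theorem 3.1 contains the estimates of both convergence theorems of [1].

The radius chosen for [1, Theorem 3.2] satisfies $\delta\le r_{\bar x}$, $(5L+8\kappa)\delta^2\le2r_0$ and $7M(L+4\kappa)\delta\le1$. Any such $\delta<\bar r$ is admissible, because $T(\delta,\delta)\le\delta^2/R<\min\{\delta,Mr_0\}$. Since $1/R<\gamma$, (15) implies (3). The radius $R$ exceeds $1/(7M(L+4\kappa))$ by a factor between $14/3$ and $7$, and the condition $7ML+4M\kappa<1$ is not needed.

In the setting of [1, Theorem 3.1], take $\omega\equiv\varepsilon$. Local linear convergence then requires only $M\varepsilon<1/2$. Under the conditions $M(\varepsilon+\kappa)<1/6$ and $\delta\le1$ of [1], we have $\psi_{r,s}(s/2)\le s/2$, which recovers the factor $1/2$ obtained there.

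**Example 3.1.** Let $X$ be a Hilbert space, $\bar x=0$, and $g(x)=\|x\|v$ with $0\ne v\in Y$. This mapping is not differentiable at the solution, so [1] does not apply. For $a\ne0$, the divided difference
$$[a,x;g]h=\frac{\langle a+x,h\rangle}{\|a\|+\|x\|}\,v$$
satisfies (6) with $\kappa=2\|v\|/\|a\|$. If (H1) and (H2) hold with $\omega(0)=0$ and $8M\|v\|<1$, then Theorem 3.1 applies with $\delta=\|x_0\|$ to every sufficiently small $x_0\ne0$.

### 3.2 Superlinear Convergence

To obtain superlinear convergence we let the node move. A *node rule* is a sequence of integers with $j(0)=0$ and $0\le j(k)<k$ for $k\ge1$. It may be chosen during the computation. **Algorithm 2** is Algorithm 1 with $D_{x_{j(k)}}(x_k)$ in place of $D_{x_0}(x_k)$. The rule $j\equiv0$ gives Algorithm 1, and the rule $j(k)=(k-1)_+$ gives (2) with a single starting point.

**Theorem 3.2.** *Assume (H1) and (H2). Let $\delta$ be admissible, and assume (H3) at every $a\in\mathbb B(\delta,\bar x)$. Given $x_0\in\mathbb B(\delta,\bar x)$ and a node rule, put*

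$$t_0=\|x_0-\bar x\|,\qquad t_{k+1}=T(t_{j(k)},t_k). \tag{17}$$

*Then Algorithm 2 admits a sequence whose errors $\varepsilon_k=\|x_k-\bar x\|$ satisfy*
$$\varepsilon_k\le t_k\le\theta(\delta,\delta)^kt_0,\qquad\varepsilon_{k+1}\le\theta(\varepsilon_{j(k)},\varepsilon_{j(k)})\,\varepsilon_k.$$
*In the Lipschitz case the last bound is $\varepsilon_{j(k)}\varepsilon_k/R$. If $\omega(0)=w(0,0)=0$ and $j(k)\to\infty$, the sequence terminates or converges Q-superlinearly to $\bar x$.*

*Proof.* By (12) and induction, $t_{k+1}\le\theta(\delta,\delta)t_k$. Suppose that $x_0,\dots,x_k$ have been constructed with nonincreasing errors $\varepsilon_i\le t_i$. Lemma 3.1 with $a=x_{j(k)}$ and $x=x_k$ gives $x_{k+1}$ with $\varepsilon_{k+1}\le T(\varepsilon_{j(k)},\varepsilon_k)\le t_{k+1}$. Since $\varepsilon_k\le\varepsilon_{j(k)}$, (12) also gives
$$\varepsilon_{k+1}\le\theta(\varepsilon_{j(k)},\varepsilon_{j(k)})\varepsilon_k\le\varepsilon_k.$$
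This completes the induction. Under the last assumptions of the theorem, $\theta(\varepsilon_{j(k)},\varepsilon_{j(k)})\to\theta(0,0)=0$. $\square$

### 3.3 Optimality

Fix $M,\kappa>0$. Let $\omega\not\equiv0$ be continuous, nondecreasing and subadditive, with $\omega(0)=0$. An example is $\omega(u)=Lu^p$ with $L>0$ and $0<p\le1$. Such a function is positive on $(0,\infty)$. Let $R$ be the unique positive solution of

$$M\big[\Omega(R)/R+\omega(R)+4\kappa R\big]=1. \tag{18}$$

For $\omega(u)=Lu$ this is the number in (4). If (H1)–(H3) hold on arbitrarily large balls with $w(u,v)=\kappa(u+v)$, then every $\delta\in(0,R)$ is admissible.

To attain the bound of Lemma 3.1, we shall make the distances from the new iterate to the node and to the current iterate as large as the triangle inequality allows. This must happen at every step, while $Q_{\bar x}^{-1}$ remains $M$-Lipschitz. The following construction provides a suitable inverse.

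Let $X=\ell_1$, with unit vectors $e_0,e_1,\dots$. Let $\Sigma$ be the set of all sign sequences $\sigma=(\sigma_0,\sigma_1,\dots)$ with $\sigma_i=\pm1$, and let $Y=\ell_\infty(\Sigma)$. For $y\in Y$ and $i\ge1$ define
$$\mu_i(y):=\inf\{\sigma_i\,y(\sigma):\ \sigma\in\Sigma,\ \sigma_{i-1}=-\sigma_i\},\qquad S(y):=\sum_{i\ge1}\min\{R,\,M\mu_i(y)_+\}\,e_i.$$

**Lemma 3.2.** *For each $y\in Y$, at most one of the numbers $\mu_i(y)$ is positive. The mapping $S:Y\to\mathbb B(R,0)$ is Lipschitz with constant $M$, and $S(0)=0$.*

*Proof.* Let $i\ne l$. The sets $\{i,l-1\}$ and $\{l,i-1\}$ are disjoint, so some $\sigma\in\Sigma$ has $\sigma_i=\sigma_{l-1}=1$ and $\sigma_l=\sigma_{i-1}=-1$. This $\sigma$ competes in the infima defining both $\mu_i$ and $\mu_l$. Hence

$$\mu_i(y)+\mu_l(y')\le y(\sigma)-y'(\sigma)\le\|y-y'\|\qquad(y,y'\in Y). \tag{19}$$

Taking $y'=y$ proves the first assertion, and so $\|S(y)\|\le R$. Clearly $S(0)=0$.

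If $S(y)$ and $S(y')$ lie on a common axis, then $\|S(y)-S(y')\|\le M\|y-y'\|$, because each $\mu_i$ is $1$-Lipschitz. Otherwise they are positive multiples of $e_i$ and $e_l$ with $i\ne l$. In that case (19) gives
$$\|S(y)-S(y')\|\le M(\mu_i(y)+\mu_l(y'))\le M\|y-y'\|.\qquad\square$$

**Theorem 3.3.** *For $M,\kappa,\omega,X,Y$ as above, there is a problem (1) with the unique solution $\bar x=0$ such that:*

- *$F$ has closed graph, and $Q_{\bar x}^{-1}$ is single-valued and $M$-Lipschitz on $Y$;*
- *(H2) holds on all of $X$;*
- *$g$ is quadratic, with second order divided differences bounded by $\kappa$ on $X$.*

*For this problem and every node rule, the following hold.*

*(a) From $x_0=Re_0$, Algorithm 2 generates exactly one sequence. It satisfies $\|x_k-\bar x\|=R$ and $\|x_{k+1}-x_k\|=2R$ for all $k$.*

*(b) Let $\omega(u)=Lu$ and $0<t_0<R$. From $x_0=t_0e_0$, Algorithm 2 generates exactly one sequence, and $\|x_k-\bar x\|=t_k$ for all $k$, with $t_k$ given by (13) and (17). This sequence converges Q-superlinearly if and only if $j(k)\to\infty$.*

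*For Algorithm 1, a problem with the same properties exists with $\dim X=4$ and $\dim Y=8$.*

*Proof.* We write $x^i$ for the coordinates of $x\in\ell_1$, and $\langle\sigma,x\rangle=\sum_i\sigma_ix^i$.

*Step 1: the problem.* Let $\varphi:\mathbb R\to\mathbb R$ be the odd function with
$$\varphi'(u)=\omega(R)-\omega\big((R-|u|)_+\big).$$
Then $0\le\varphi'\le\omega(R)$ and $\varphi'(0)=0$. Subadditivity gives $|\varphi'(u)-\varphi'(u')|\le\omega(|u-u'|)$. Define
$$f(x)(\sigma):=-\varphi(\langle\sigma,x\rangle).$$
Since $|\langle\sigma,h\rangle|\le\|h\|$, the first order Taylor remainders of the components of $f$ are at most $\Omega(\|h\|)$, uniformly in $\sigma$. So $f$ is Fréchet differentiable and satisfies (H2) on $X$. Also $f(0)=0$ and $\nabla f(0)=0$.

Put $b_{ii}(\sigma)=\sigma_i$ for $i\ge1$, and put $b_{il}(\sigma)=-\sigma_{\max\{i,l\}}$ for all other pairs $(i,l)$, including $(0,0)$. The formula
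$$B(x,z)(\sigma):=\sum_{i,l}b_{il}(\sigma)x^iz^l$$
defines a symmetric bilinear mapping $X\times X\to Y$ of norm one. Let
$$g(x):=\kappa B(x,x),\qquad[x,z;g]:=\kappa B(x+z,\cdot),\qquad F(x):=S^{-1}(x)-g(x).$$
The second order divided differences can all be taken equal to $\kappa B$. The graph of $F$ is closed, and $Q_0^{-1}=S$.

A point $x$ solves (1) exactly when $x=S(-f(x))$. This implies $\|x\|\le M\omega(R)\|x\|$, so by (18) the only solution is $\bar x=0$. In particular, the algorithm cannot terminate at a nonzero point.

*Step 2: uniqueness of each step.* Let $\|a\|,\|x\|\le R$. The mapping (9) is

$$Z(z)=-f(x)-\nabla f(x)(z-x)+\kappa B(z-a,z-x), \tag{20}$$

and $z-x\in D_a(x)$ means that $z=S(Z(z))$. Every such $z$ lies in $\mathbb B(R,0)$. On this ball $S\circ Z$ is Lipschitz with constant
$$M(\omega(R)+4\kappa R)=1-M\Omega(R)/R<1.$$
Hence $D_a(x)$ has at most one element.

*Step 3: computation of a step.* Let $a=re_j$, $x=se_m$ and $z=te_n$ with $r,s,t\in(0,R]$. Suppose that $n=m+1$, and that either $j<m$ or $j=m=0$. Take any $\sigma$ with $\sigma_{n-1}=-\sigma_n$, and write $\eta=\sigma_n$. Then

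$$\sigma_m=-\eta,\qquad b_{nn}(\sigma)=b_{jm}(\sigma)=\eta,\qquad b_{nm}(\sigma)=b_{jn}(\sigma)=-\eta. \tag{21}$$

Consequently $\langle\sigma,x\rangle=-\eta s$, $\langle\sigma,z-x\rangle=\eta(s+t)$, and
$$B(z-a,z-x)(\sigma)=t^2b_{nn}-ts\,b_{nm}-rt\,b_{jn}+rs\,b_{jm}=\eta(r+t)(s+t).$$
Inserting these values in (20), we see that $\eta Z(z)(\sigma)$ is the same for all such $\sigma$. Thus
$$\mu_n(Z(z))=(s+t)\varphi'(s)-\varphi(s)+\kappa(r+t)(s+t).$$

Suppose now that $s=R$ or that $\omega(u)=Lu$. In both cases $\varphi'(s)=\omega(s)$ and $s\varphi'(s)-\varphi(s)=\Omega(s)$. Therefore $M\mu_n(Z(z))=\psi_{r,s}(t)$, with $\psi_{r,s}$ as in (13). If $t$ is a fixed point of $\psi_{r,s}$, Lemma 3.2 gives $S(Z(z))=te_n=z$. By Step 2, $D_a(x)=\{z-x\}$.

*Step 4: the sequences.* By (18), $\psi_{R,R}(R)=R$. Induction with Step 3 shows that the only sequence starting from $Re_0$ is $x_k=Re_k$. This proves (a).

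In case (b) the same induction gives $x_k=t_ke_k$. By (13) and (12),
$$0<M\kappa\,t_{j(k)}\le t_{k+1}/t_k\le t_{j(k)}/R.$$
So the ratios tend to zero exactly when $j(k)\to\infty$.

*Step 5: four dimensions.* For Algorithm 1 keep only the indices $0,1,2,3$. Let $\Sigma$ consist of the eight sign vectors with $\sigma_0=\sigma_3$, and redefine $b_{13}(\sigma)=b_{31}(\sigma):=-\sigma_1$.

For distinct $i,l\in\{1,2,3\}$, the sets $\{i,l-1\}$ and $\{l,i-1\}$ are disjoint modulo $3$. Hence Lemma 3.2 remains valid, and Steps 1 and 2 are unchanged. The identities (21) hold with $j=0$ for $(m,n)=(0,1),(1,2),(2,3)$ and $(3,1)$. By Step 3, the iterates therefore move along the axes $e_0,e_1,e_2,e_3,e_1,e_2,\dots$, with the same norms as before. $\square$

By (b) and (16), there are starting points arbitrarily close to $\bar x$ from which the only sequence of Algorithm 1 has a positive limiting error ratio. The constants $M,L,\kappa>0$ were arbitrary. Hence the assertion of superlinear convergence in [1] is false under the hypotheses made there, although the inequality (3) holds.

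**Remark 3.2.** In the Lipschitz case, even the restriction $X=Y=\mathbb R$ cannot enlarge the radius by a factor of more than $7/6$.

Take $f(x)=Lx^2/2$, $g(x)=\kappa x^2$, $F(x)=\{x/M-g(x)\}$ and $x_0=-r$. The first step requires a real solution of $z=M[Lr^2/2+Lrz+\kappa(r+z)^2]$. There is none when $r$ is slightly larger than
$$R_1=\frac1{2M\kappa\lambda(\lambda+1)},\qquad\lambda=\sqrt{1+L/(2\kappa)}.$$
If $L\le16\kappa$, then $1\le\lambda\le3$ and $R_1/R=(3\lambda^2+1)/(2\lambda^2+2\lambda)\le7/6$. For $L=0$ we have $R_1=R$, so the radius is optimal in this case too.

If $L\ge16\kappa$, use the classical example $f(x)=x/M-Lx|x|/2$, $g=0$, $F=\{0\}$. It cycles from $x_0=2/(3ML)\le7R/6$.

**Remark 3.3.** Suppose that $g$ has second order divided differences bounded by $\kappa$ on $U$. One may prefer to define $M$ after linearizing $g$ as well, that is, after replacing $g(z)$ by $g(\bar x)+g'(\bar x)(z-\bar x)$ in $Q_{\bar x}(z)$ and in (9). The results are then still exact.

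Indeed, $Z(\bar x)$ is unchanged, and by Lemma 2.1 the mapping $Z$ is affine with linear part of norm at most $\omega(s)+\kappa(r+s)$. So the term $\kappa t^2$ disappears from $\psi_{r,s}$, and $4\kappa$ becomes $3\kappa$ in (18). In the proof of Theorem 3.3, take $F=S^{-1}$. The solution is unique because $M(\omega(R)+\kappa R)<1$. Formula (20) loses the term $\kappa B(z,z)$, which removes $\kappa t^2$ in Step 3, and the constant in Step 2 becomes $M(\omega(R)+2\kappa R)<1$. With this meaning of $M$, the optimal radius in the Lipschitz case with $L,\kappa>0$ is $2/(3M(L+2\kappa))$.

Finally, we show that the linear rate is caused by the information that Algorithm 1 uses. A *fixed-node method* is any deterministic rule that computes $x_{k+1}$ from $f$, $F$ and the data $x_i$, $g(x_i)$, $[x_0,x_i;g]$ for $i\le k$. The proof below uses the resisting oracle technique of Nemirovsky [11].

**Theorem 3.4.** *Let $\kappa>0$ and $0<\rho\le1/(20\kappa)$. Let $X=Y=\mathbb R\times\ell_2$ with the norm $\|(p,v)\|=|p|+\|v\|$, and let $x_0=0$ and $F=\{0\}$. There is an affine $f$ such that, for every fixed-node method, there are a quadratic $g$ and a choice of its divided differences with the following properties.*

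*(i) The second order divided differences of $g$ are bounded by $\kappa$ on $X$.*

*(ii) Problem (1) has a unique solution $\bar x$, and (H1) holds with $M=2$. The number $r=\|x_0-\bar x\|$ lies in $[2\rho,\,2.1\rho]$ and is admissible.*

*(iii) The iterates of the method satisfy*

$$\|x_k-\bar x\|\ge\frac r3\Big(\frac{M\kappa r}9\Big)^k\qquad\text{for all }k\ge0. \tag{22}$$

For comparison, Theorem 3.1 gives $\|x_k-\bar x\|\le r(4M\kappa r)^k$ for Algorithm 1 on these problems.

*Proof.* Fix a unit vector $\xi_0\in\ell_2$. For a linear operator $W$ on $\ell_2$ with $\|W\|\le1$, put
$$f(p,v)=(p-\rho,\ v-\rho\xi_0),\qquad g(p,v)=\big(0,\,-\tfrac\kappa2\,pWv\big).$$
We verify (i) and (ii) for every such $W$, and then choose $W$ to obtain (iii).

(i) For $x=(p,v)$ and $x'=(p',v')$, not both zero, set
$$\lambda'=\frac{\|x\|}{\|x\|+\|x'\|},\qquad\alpha'=p+\lambda'(p'-p),\qquad\beta'=v+(1-\lambda')(v'-v).$$
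Define
$$[x,x';g](h,u)=\big(0,\,-\tfrac\kappa2W(\alpha'u+h\beta')\big),\qquad[0,0;g]=0.$$
Since $\alpha'(v'-v)+(p'-p)\beta'=p'v'-pv$, this is a divided difference. It is symmetric in $x,x'$ and equals $g'(x)$ when $x'=x$.

Let $x\ne0$, let $\lambda'',\alpha'',\beta''$ correspond to the pair $x,x''$, and put $d=\|x'-x''\|$. Then
$$|\lambda'-\lambda''|\le\frac{\lambda''d}{\|x\|+\|x'\|},$$
and both $|p'-p|$ and $\|v'-v\|$ are at most $\|x\|+\|x'\|$. Hence
$$|\alpha'-\alpha''|=|(\lambda'-\lambda'')(p'-p)+\lambda''(p'-p'')|\le2d,$$
$$\|\beta'-\beta''\|=\|(\lambda''-\lambda')(v'-v)+(1-\lambda'')(v'-v'')\|\le d.$$
Thus $\|[x,x';g]-[x,x'';g]\|\le\kappa d$. The same bound holds for $x=0$, because

$$[0,(p',v');g](h,u)=\big(0,\,-\tfrac\kappa2\,hWv'\big). \tag{23}$$

For distinct $x,y,z\in X$, the Hahn–Banach theorem gives a linear functional $\chi$ with $\chi(z-x)=1$ and $\|\chi\|=1/\|z-x\|$. By symmetry and the bound just proved, $\chi(\cdot)([y,z;g]-[x,y;g])$ is a second order divided difference of norm at most $\kappa$.

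(ii) Put $q=\kappa\rho/2\le1/40$. The unique solution is $\bar x=(\rho,\ \rho(I-qW)^{-1}\xi_0)$, and $r\le\rho+\rho/(1-q)\le2.1\rho$. The lower bound $r\ge2\rho$ will follow from the choice of $W$ below.

For $\|(h,u)\|\le r_0:=3\rho$ we have
$$Q_{\bar x}^{-1}(h,u)=\Big(\rho+h,\ \big(I-\tfrac\kappa2(\rho+h)W\big)^{-1}(\rho\xi_0+u)\Big),\qquad\tfrac\kappa2|\rho+h|\le\tfrac1{10}.$$
The partial derivatives with respect to $u$ and $h$ have norms at most $10/9$ and $1+2\kappa\rho(10/9)^2<2$, respectively. So (H1) holds with $M=2$ and any $r_{\bar x}$. Here $\omega=0$, $\theta(r,r)=4M\kappa r\le0.84$ and $T(r,r)\le r\le Mr_0$. Thus $r$ is admissible.

(iii) By (23), the data at $x_k=(p_k,v_k)$ are determined by $x_k$ and $Wv_k$. At $x_0=0$ they vanish. When the method produces $x_k$ with $k\ge1$, choose a unit vector $\xi_k$ orthogonal to $\xi_0,\dots,\xi_{k-1}$ and to $v_1,\dots,v_k$. Then supply the data corresponding to
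$$Wv_k=\sum_{i<k}\langle v_k,\xi_i\rangle\xi_{i+1}.$$
This defines the sequences $\{x_k\}$ and $\{\xi_k\}$.

Now let $W=\sum_{i\ge0}\langle\cdot,\xi_i\rangle\xi_{i+1}$. This operator has norm one. It agrees with all the data supplied, since $v_k\perp\xi_i$ for $i\ge k$. So the method, applied to this $g$, generates $\{x_k\}$.

The second component of $\bar x$ is $\bar v=\rho\sum_{i\ge0}q^i\xi_i$, which shows that $r\ge2\rho$. Moreover,
$$\|x_k-\bar x\|\ge|\langle v_k-\bar v,\xi_k\rangle|=\rho q^k.$$
Since $\rho\ge r/3$ and $q\ge M\kappa r/9$, (22) follows. $\square$

## 4 Concluding Remarks

Under the hypotheses of [1, Theorem 3.2], imposed on sufficiently large neighborhoods, the worst-case local behavior of the Regula-falsi-type method in Banach spaces is now determined. The optimal radius is $2/(M(3L+8\kappa))$, and the worst-case errors are the numbers $t_k$ in (4). Their limiting ratio is $M\kappa t_0/(1-M\kappa t_0)$, so the method is in general only linearly convergent. Moving the node keeps the same optimal radius and guarantees superlinear convergence exactly when $j(k)\to\infty$. The upper bounds for Algorithm 1 need only a condition at one node, which permits $g$ to be nondifferentiable at the solution.

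As in [1, 8], the convergence theorems assert the existence of a suitable sequence, since the subproblems may have several solutions. Optimality refers to bounds expressed through $M$, $\omega$ and $\kappa$ and valid in all Banach spaces. For Hilbert spaces in the Lipschitz case with $L,\kappa>0$, we have located the optimal radius only between $R$ and $7R/6$. We have not determined it for the subclass $F=\{0\}$.
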